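# A note on support vector machines which are trained in a small ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which classifiers a support vector machine (SVM) can produce if all training inputs have to lie in one arbitrarily small ball. We consider Gaussian, entire dot product, and polynomial kernels. In dimension at least two, every hyperplane in the feature space which meets the image of the ball turns out to be a norm limit of maximum margin hyperplanes. Hence these machines are still universal approximators on the whole input space, provided the degree is not limited in the polynomial case. The reason is that a generic decision function is determined, up to a factor, by any piece of its decision boundary. A soft margin SVM therefore learns its sign everywhere from random examples in the ball. In dimension one, universality fails for all three types of kernels.

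**Keywords:** decision boundary, extrapolation, kernel, machine teaching, support vector machine, universal approximation capability

## 1. Introduction

Hammer and Gersmann [4] distinguish between arbitrary kernel expansions and those which SVM training actually produces. They show that the second class inherits the universal approximation capability from the first. For dot product kernels they start from a theorem of Hornik [5], which says more than they use: the inner weights of the network may be confined to an arbitrarily small neighborhood of the origin. In an SVM the inner weights are the training inputs. This part of Hornik's theorem is lost in the transfer, because the training set in [4](Lemma 1) is spread over the region where the target is to be approximated. The same is true for consistency results for universal kernels [11].

Does the SVM remain universal if its training inputs are confined to a small ball? With real valued outputs this is a matter of analytic continuation; see [6] for a recent discussion of such effects for the Gaussian kernel. A classifier, however, receives only signs. Its coefficients cannot be chosen, and it must take the value $1$ or $-1$ at every support vector. We will see that the answer is yes in dimension $n\ge2$ and no in dimension one. For $n\geq 2$ we determine the exact closure of the attainable hyperplanes in the norm of the feature space.

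The closest earlier work concerns machine teaching. Liu and Zhu [8] construct training sets which lead a linear SVM to a given hyperplane. Kumar, Zhang, Singla, and Chen [7] teach a kernel perceptron by placing patterns of both labels on the decision boundary, and we use this idea, too. For polynomial kernels they assume that the image of the boundary spans the hyperplane. For the Gaussian kernel they obtain, under further assumptions, approximation in expected perceptron loss. We prove that a generic function has the spanning property, even in an infinite dimensional feature space and even for an arbitrarily small piece of the boundary. Attacks which steer an SVM by added patterns are studied algorithmically in [2].

We first fix the notation and recall what is known about recovering functions from their zeros. We then prove the spanning property, derive the approximation results from it, and finish with dimension one.

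## 2. Support vector machines

Throughout, $k$ is one of the following kernels on $\mathbb R^n$:

- a Gaussian kernel $\exp(-\kappa|x-y|^2)$ with fixed $\kappa>0$;
- a dot product kernel $\sigma(x\cdot y)$, where $\sigma(t)=\sum_j a_jt^j$ converges for all $t$ and all $a_j$ are positive (these are the kernels of [4](Theorem 1) with entire $\sigma$);
- a polynomial kernel $k_d(x,y)=(x\cdot y+1)^d$ with $d\ge1$.

Put $W(x)=\exp(-\kappa\sum_i x_i^2)$ in the first case and $W=1$ otherwise. The Taylor expansion of $k$ yields a feature map $\Phi$ with coordinates $c_\alpha W(x)x^\alpha$, where $c_\alpha>0$. Here $\alpha$ runs through all multi-indices, or those of order at most $d$ for $k_d$. If $W=1$ we omit the constant coordinate. It duplicates the bias and has no effect on training.

Denote by $\mathcal F$ the real vector space of all functions
$$f(x)=w\cdot\Phi(x)+b$$
with square summable $w$. The function determines its bias, which equals $f(0)$ if $W=1$ and the limit of $f$ at infinity otherwise. Hence it also determines $w=w(f)$, and $\mathcal F$ is a Hilbert space with $\|f\|^2=|w|^2+b^2$. The functions $Wp+b\in\mathcal F$ with polynomial $p$ are dense.

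Since $|\Phi|$ is locally bounded on $\mathbb C^n$, every $f\in\mathcal F$ is an entire function. By Montel's theorem, weakly convergent sequences in $\mathcal F$ converge locally uniformly on $\mathbb C^n$, and so do their derivatives.

Training on patterns $(x^i,y_i)\in\mathbb R^n\times\{-1,1\}$, $i\le m$, means solving
$$\min_{f\in\mathcal F}|w(f)|^2\quad\text{s.t.}\quad y_if(x^i)\ge1.\tag{1}$$
If only one label occurs, the solutions are nonzero constants. If both occur and (1) is feasible, the solution is unique and has the form
$$f=\sum_i\beta_ik(x^i,\cdot)+b,\qquad y_i\beta_i\ge0,\qquad\sum_i\beta_i=0,\tag{2}$$
where $f(x^i)=y_i$ whenever $\beta_i\ne0$. The resulting classifier is $\mathrm H\circ f$, with $\mathrm H(t)=1$ for $t\ge0$ and $\mathrm H(t)=-1$ otherwise. For regression the $y_i$ are real, and the constraints in (1) become $|f(x^i)-y_i|\le\epsilon$.

## 3. Approximation capability

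Let $U\subset\mathbb R^n$ be an open ball. Denote by $\mathcal{SVM}^{\mathrm H}(k,U)$ the set of classifiers obtained from (1) with all inputs in $U$. As in [4], a set of classifiers has the *universal approximation capability* if, for every probability measure $P$ on $\mathbb R^n$, every measurable $g:\mathbb R^n\to\{-1,1\}$, and every $\delta>0$, one of its members differs from $g$ with probability less than $\delta$. Note that $P$ need not give any mass to $U$.

We call $f\in\mathcal F$ *rigid* if

1. $\nabla f\ne0$ at every real zero of $f$, and
2. for every open ball $U$ which contains a zero of $f$, each $h\in\mathcal F$ which vanishes at all zeros of $f$ in $U$ is a constant multiple of $f$.

The second condition says that the image under $\Phi$ of any piece of the decision boundary has dense affine span in the hyperplane.

Two earlier results are related to this notion. Curtis and Oppenheim [3] recover irreducible band-limited signals of several variables from their zero crossings. The continuation along the complex zero set in our Theorem 1 is taken from this line of work. Zhu [12] constructs explicit functions in the Fock space of one variable which are determined by the set of all their complex zeros.

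For Gaussian and dot product kernels the obvious candidates are not rigid, since $x_1Wp\in\mathcal F$ vanishes wherever $Wp$ does. We therefore use Baire's theorem. A subset of $\mathcal F$ is *residual* if it contains a countable intersection of dense open sets. Residual sets are dense.

## 4. Approximation capability of locally trained support vector machines

Regression causes no difficulty in any dimension.

**Observation 1.** The functions obtained by regression with inputs in $U$ are dense in $\mathcal F$.

Indeed, by the identity theorem the vectors $w=\sum_i\beta_i\Phi(x^i)$ with distinct $x^i\in U$ and $\sum_i\beta_i=0$ are dense. For $f=w\cdot\Phi+b$ choose $y_i=f(x^i)+\epsilon\operatorname{sign}\beta_i$. Every feasible $h$ satisfies $w\cdot w(h)=\sum_i\beta_ih(x^i)\ge\sum_i\beta_if(x^i)=|w|^2$, so $f$ is optimal.

For classification we need two lemmas. Write $Z(f)=\{z\in\mathbb C^n\mid f(z)=0\}$.

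**Lemma 1.** Assume $n\ge2$. For all $f$ in a residual subset of $\mathcal F$, the set $Z(f)$ is connected and $\nabla f\ne0$ on $Z(f)$.

*Proof.* We first show that such functions are dense. Put $s=z_1+iz_2$, $t=z_1-iz_2$, and $z'=(z_3,\dots,z_n)$. Consider $f=Wp+b$ with a real polynomial $p$ of degree at most $D\geq1$. We take $D=d$ for $k_d$, and $D$ even for the Gaussian kernel. Write the part of degree $D$ of $p(z_1,z_2,0)$ as $\sum_{j=0}^D\pi_js^jt^{D-j}$. We may assume that
$$\pi_0\pi_D\ne0\quad\text{and}\quad\sum_j\pi_j\xi^j\ \text{ has only simple roots}.\tag{3}$$
Indeed, (3) says that a certain polynomial in the coefficients of $p$ does not vanish. It holds for the real polynomial $s^D+t^D$, hence for a dense set of real coefficients.

The function $Wp$ is constant on each irreducible component of its critical set, so it has only countably many critical values. After a small change of $b$ we thus have $b\ne0$ and $\nabla f\ne0$ on $Z(f)$. We claim that the manifold $Z(f)$ is connected.

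Let $W=1$, and suppose $f=f_1f_2$ with nonconstant complex polynomials. In the plane $z'=0$ the factors define two curves which, by (3), have no common point at infinity. By Bézout's theorem they meet at a finite point. There $f$ and $\nabla f$ both vanish, which is excluded. So $f$ is irreducible, and an irreducible complex variety is connected [10](Chapter VII).

In the Gaussian case we rescale so that $\kappa=1$, and put $q=\sum_iz_i^2=st+z'\cdot z'$. On the set $s\ne0$ we use the coordinates $(s,q,z')$. There $Z(f)$ is the zero set of
$$Q(s,q,z')=\pi_D^{-1}s^D\,(p+be^q).$$
This is a monic polynomial of degree $2D$ in $s$ whose coefficients are entire functions of $(q,z')$. Its constant term is $\pi_D^{-1}\pi_0(q-z'\cdot z')^D$. By Sard's theorem, applied to the projection onto $(q,z')$, the nonzero roots are simple for almost all $(q,z')$. Hence all roots are simple and nonzero outside a proper analytic subset $E\subset\mathbb C^{n-1}$.

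Suppose $Z(f)$ is the disjoint union of nonempty, relatively open sets $Z_1,Z_2$. Neither lies in the hyperplane $s=0$, because $\pi_0\ne0$ prevents $f$ from vanishing identically there. Outside $E$, group the linear factors of $Q$ according to whether the root belongs to $Z_1$ or to $Z_2$. This gives $Q=Q_1Q_2$ with monic factors. Their degrees are constant because the complement of $E$ is connected, and positive by continuity of the roots. Their coefficients are holomorphic and locally bounded, so they extend across $E$ to entire functions.

Now set $z'=0$. By Hadamard's factorization theorem, $be^q+q^{D/2}$ has a sequence of zeros $q_\nu\to\infty$. Choose $\omega_\nu$ with $\omega_\nu^2=q_\nu$, so that $be^{q_\nu}=-\omega_\nu^D$. Substitute $s=\omega_\nu\xi$ and $q=q_\nu+\zeta$, which gives $t=\omega_\nu(1+\zeta/q_\nu)/\xi$. Then
$$\pi_D\,\omega_\nu^{-2D}\,Q(\omega_\nu\xi,\,q_\nu+\zeta,\,0)\ \longrightarrow\ \Lambda(\xi,\zeta)=\sum_j\pi_j\xi^{2j}-\xi^De^\zeta$$
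coefficientwise and locally uniformly in $\zeta$. The roots in $\xi$ stay locally bounded. By Montel's theorem the rescaled monic factors converge along a subsequence. Hence $\Lambda$ is a product of two polynomials of positive degree in $\xi$ with entire coefficients.

On the curve $\Lambda=0$ we have $\xi\ne0$ and therefore $\partial\Lambda/\partial\zeta\ne0$. So the two factors have no common zero, and the curve is disconnected. However, the curve consists of all branches of
$$\zeta=\log\Big(\xi^{-D}\sum_j\pi_j\xi^{2j}\Big)$$
over the plane with finitely many points removed. By (3) the sum has a simple root, and a loop around it increases $\zeta$ by $2\pi i$. Thus the curve is connected. This contradiction proves the claim.

It remains to pass from dense to residual. For $R\in\mathbb N$ let $\mathcal G_R$ be the set of $f$ whose zeros in $|z|\le R$, if any, all lie in one connected component of $\{f=0,\ \nabla f\ne0\}$. We have shown that $\mathcal G_R$ is dense.

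To see that it is open, let $f\in\mathcal G_R$. Every regular zero of $f$ lies in a polydisc in which $Z(f)$ is the graph of a holomorphic function. By Rouché's theorem the same holds for all $h$ near $f$, with $\nabla h\ne0$. Finitely many such polydiscs cover the zeros in $|z|\le R$. After adding finitely many more, any two are linked by a chain in which neighbors share a zero of $f$. For $h$ near $f$, neighbors share a zero of $h$ by Hurwitz's theorem, and the polydiscs still cover the zeros of $h$ in $|z|\le R$. So $h\in\mathcal G_R$. Every function in $\bigcap_R\mathcal G_R$ has the required properties. ∎

The second lemma says that a generic function grows too fast to be multiplied by anything but a constant.

**Lemma 2.** For all $f$ in a residual subset of $\mathcal F$ the following holds: if $u$ is entire and $uf\in\mathcal F$, then $u$ is constant.

*Proof.* Fix $v\in\mathbb Q^n$. For an entire function $h$ consider the Mahler measure
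$$M_R(h)=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log|h(Re^{i\theta}v)|\,d\theta\Big).$$
It is multiplicative. By Jensen's formula and Hurwitz's theorem, it is continuous at every $h\in\mathcal F$ with $M_R(h)>0$. The number $\mu_R=\sup\{M_R(h)\mid\|h\|\le1\}$ is finite and at least $1$. Hence the sets
$$\mathcal O_{v,N}=\{f\mid M_R(f)>\mu_R/\sqrt R\ \text{ for some }R\ge N\}$$
are open.

They are also dense. Given $f_0$ and $\epsilon>0$, choose $R\ge N$ with $\sqrt R>2e/\epsilon$, and $h$ with $\|h\|\le1$ and $M_R(h)>\mu_R/2$. All complex numbers $A,B$ satisfy
$$\frac1{2\epsilon}\int_{-\epsilon}^{\epsilon}\log|A+tB|\,dt\ \ge\ \log\frac{\epsilon|B|}{e},$$
since the left side is smallest for $A=0$. Apply this to the values of $f_0$ and $h$ and integrate over the circle. We obtain a real $t$ with $|t|\le\epsilon$ and
$$M_R(f_0+th)\ge\epsilon M_R(h)/e>\mu_R/\sqrt R.$$

Now let $f$ lie in all $\mathcal O_{v,N}$, and let $uf\in\mathcal F$. Then $u(0)$ is real, so $h=(u-u(0))f\in\mathcal F$. For each $v$ there are arbitrarily large $R$ with
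$$M_R(u-u(0))=M_R(h)/M_R(f)\le\|h\|\sqrt R.$$
If $u(\zeta v)-u(0)$ had a first nonzero Taylor term $c\zeta^j$, then $j\ge1$, and Jensen's formula would bound the left side from below by $|c|R^j$. This is impossible. Hence $u(v)=u(0)$ for all $v\in\mathbb Q^n$, and $u$ is constant. ∎

**Theorem 1.** Assume $n\ge2$. Then the rigid functions form a residual subset of $\mathcal F$.

*Proof.* Let $f$ have the properties in Lemmas 1 and 2. Let $z\in U$ be a zero of $f$, and let $h\in\mathcal F$ vanish at the zeros of $f$ in $U$. Near $z$, the set $Z(f)$ is the graph of a holomorphic function of $n-1$ variables which is real for real arguments. Since $h$ vanishes on the real part of this graph, it vanishes on a neighborhood of $z$ in $Z(f)$. It therefore vanishes on the whole connected manifold $Z(f)$. As $\nabla f\ne0$ there, $h/f$ is entire. By Lemma 2 it is constant. ∎

Rigidity alone does not guarantee that training finds $f$, because normalized weight vectors might tend weakly to zero. One close pair of patterns prevents this.

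**Theorem 2.** Assume $f$ is rigid and has a zero $z\in U$. Let $x^1,x^2,\ldots\in\mathbb R^n$ be a sequence with $f(x^i)\ne0$ whose closure contains $U$. Choose $0<\tau_m\le\min_{i\le m}|f(x^i)|$. For large $m$, let $z_m^\pm$ be the points nearest to $z$ on the line $z+\mathbb R\nabla f(z)$ with $f(z_m^\pm)=\pm\tau_m$. Let $f_m$ solve (1) for the inputs $x^1,\dots,x^m,z_m^+,z_m^-$, labeled by $\mathrm H\circ f$. Then $\|\tau_mf_m-f\|\to0$.

*Proof.* The inputs accumulate at $z$, so $\tau_m\to0$. Since $\nabla f(z)\ne0$, the points $z_m^\pm$ exist for large $m$, and $|z_m^\pm-z|=O(\tau_m)$.

The function $f/\tau_m$ is feasible. Hence $h_m=\tau_mf_m$ satisfies $|w(h_m)|\le|w(f)|$. Moreover, $h_m$ has a zero between $z_m^-$ and $z_m^+$, so the biases are bounded, too.

Let $h$ be the weak limit of a subsequence. Then $h(x^i)f(x^i)\ge0$ for every $i$, and thus $hf\ge0$ on $U$. Since $f$ changes sign at each of its zeros, $h$ vanishes at the zeros of $f$ in $U$. By rigidity, $h=cf$.

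Along the subsequence, the gradient of $h_m-cf$ tends to zero uniformly near $z$. Therefore
$$2\tau_m\le h_m(z_m^+)-h_m(z_m^-)=2c\tau_m+o(\tau_m),$$
which gives $c\ge1$. On the other hand,
$$c\,|w(f)|\le\liminf|w(h_m)|\le\limsup|w(h_m)|\le|w(f)|.$$
As $w(f)\neq0$, we obtain $c=1$ and convergence of the norms. So the subsequence converges strongly to $f$. This applies to every weakly convergent subsequence of the bounded sequence $h_m$. ∎

We can now describe all limits of maximum margin hyperplanes.

**Theorem 3.** Assume $n\ge2$, $f\in\mathcal F$, and $|w(f)|=1$. Then $f$ is a norm limit of functions $f_m/|w(f_m)|$, where the $f_m$ are nonconstant solutions of (1) with inputs in $U$, if and only if $f$ has a zero in $\overline U$. In particular, the directions of the trained weight vectors are dense in the unit sphere of the feature space.

*Proof.* Every nonconstant solution takes both signs in $U$ and hence has a zero there. By compactness, a limit has a zero in $\overline U$.

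Conversely, choose $x\in U$ near a zero of $f$ with $\nabla f(x)\ne0$. This is possible since $f$ is analytic and not constant. The function $f-f(x)$ is close to $f$ and takes both signs in $U$. So does every rigid function sufficiently close to it. Such functions exist by Theorem 1, and Theorem 2 applies to them with a dense sequence in $U$.

For the last statement, given a unit vector $w$, take $b=-w\cdot\Phi(x)$ with any $x\in U$. ∎

Analyticity of the kernel alone does not suffice for Theorem 3. Consider the kernel $1/(1-x\cdot y)$ on the unit ball, for which multiplication by $x_1$ is a bounded operator on $\mathcal F$. If all inputs have length less than $r$, then (2) yields
$$w(f)\cdot w(x_1f)=\sum_i|\beta_i|\,x_1^i\le r\sum_i|\beta_i|=r\,|w(f)|^2.$$
This inequality passes to norm limits. For $r<1/2$ it fails for $f=(x_1+x_1^2)/\sqrt2$, although $f(0)=0$.

The next theorem answers the question from the introduction. It also allows a given training set to be kept.

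**Theorem 4.** Assume $n\ge2$. Let $K_+,K_-\subset\mathbb R^n$ be disjoint compact sets whose union does not contain $U$. Let $T$ be a finite, possibly empty training set with positive inputs in $K_+$ and negative inputs in $K_-$. Assume $k$ is Gaussian, a dot product kernel, or $k_d$ with sufficiently large $d$. Then one can add finitely many patterns with inputs in $U$ to $T$ such that the solution of (1) is positive on $K_+$ and negative on $K_-$.

Consequently, $\mathcal{SVM}^{\mathrm H}(k,U)$ has the universal approximation capability for Gaussian and dot product kernels, and so does $\bigcup_d\mathcal{SVM}^{\mathrm H}(k_d,U)$.

*Proof.* Shrink $U$ to a ball which avoids $K_+\cup K_-$. By the Weierstrass theorem there is a polynomial $p$ which is positive on $K_+$, negative on $K_-$, and takes both signs in $U$. For $k_d$ we require $d\ge\deg p$. These sign conditions hold in a neighborhood of $Wp$ in $\mathcal F$, hence for some rigid $f$.

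Apply Theorem 2 to a sequence which starts with the inputs of $T$ and continues densely in $U$. Since $\tau_mf_m\to f$ uniformly on $K_+\cup K_-$, the solution $f_m$ has the required signs for large $m$.

Given $P$, $g$, and $\delta$, choose $a\in U$ with $P(\{a\})=0$. By regularity there are compact sets $K_\pm\subset g^{-1}(\pm1)\setminus\{a\}$ with $P(K_+\cup K_-)>1-\delta$. Now use the first part with $T=\emptyset$. ∎

The added labels come from the auxiliary function $f$ and will in general differ from $g$. If the target itself is rigid and the usual soft margin is used, no pattern has to be chosen at all.

**Theorem 5.** Assume $f$ is rigid and has a zero in $U$. Let the $x^i$ be independent and uniformly distributed in $U$, with $y_i=\mathrm H(f(x^i))$. Let $f_m$ minimize
$$\lambda_m|w(h)|^2+L_m(h),\qquad L_m(h)=\frac1m\sum_{i\le m}\max\{0,1-y_ih(x^i)\},$$
over $h\in\mathcal F$, where $0<\lambda_m\to0$ and $m\lambda_m^2\to\infty$. Then the following holds almost surely: on every compact subset of $\mathbb R^n$ without zeros of $f$, we have $\mathrm H\circ f_m=\mathrm H\circ f$ for all large $m$.

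*Proof.* Put $\tau=\lambda_m^{1/3}$, and let $L$ be the expectation of $L_m$. The Rademacher bounds in [1] give, for $B\ge1$ and with probability at least $1-m^{-2}$,
$$\sup_{\|h\|\le B}|L_m(h)-L(h)|\le C_0B\sqrt{(\log m)/m},$$
where $C_0$ depends only on $k$ and $U$. We have $m\tau^6\to\infty$. By the Borel–Cantelli lemma, the supremum with $B=C/\tau$ is therefore almost surely $o(\tau)$ for every $C\in\mathbb N$.

The zeros of $f$ are regular, so $\{|f|<\tau\}$ has probability $O(\tau)$ and $L(f/\tau)=O(\tau)$. Comparison with $f/\tau$ shows that the minimum is $O(\tau)$. Hence $h_m=\tau f_m$ has a bounded weight vector. Since $L_m(f_m)\to0$ and both labels have positive limiting frequency, $h_m$ eventually has a zero in $U$. Thus $\|h_m\|$ is bounded, and it follows that $L(f_m)=O(\tau)$.

Let $h$ be the weak limit of a subsequence. From $\tau L(f_m)=\mathrm E\max\{0,\tau-yh_m(x)\}\to0$ we get $hf\ge0$ on $U$. By rigidity, $h=cf$ with $c\ge0$.

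Suppose $c=0$. Then $\eta_m=\sup_U|\nabla h_m|\to0$ along the subsequence. Choose a piece $\Sigma$ of the decision boundary which is a graph in a coordinate direction $v$. Choose it so small that, for some $t_0>0$, the points $z\pm tv$ lie in $U$ and have opposite labels whenever $z\in\Sigma$ and $0<t<t_0$. The losses of $f_m$ at these two points add up to at least $2-2t\eta_m/\tau$. Integration yields
$$L(f_m)\ge c_0\min\{t_0,\ \tau/(2\eta_m)\}$$
with a constant $c_0>0$. This contradicts $L(f_m)=O(\tau)$.

So every subsequence of $h_m$ has a further subsequence which converges locally uniformly to a positive multiple of $f$. This implies the assertion. ∎

Finally, the assumption $n\ge2$ cannot be dropped. On the line, almost all sign changes of an SVM are used up between its support vectors.

**Theorem 6.** Assume $n=1$ and $0<r<R$.

(a) For a dot product kernel or a polynomial kernel of any degree, no solution of (1) with inputs in $(0,r)$ has a zero in $[r,\infty)$.

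(b) For the Gaussian kernel there is a number $N=N(\kappa,r,R)$ such that every solution of (1) with inputs in $(-r,r)$ has at most $N$ zeros in $[r,R]$.

In both cases, if $P$ is uniform on $[r,R]$ and $\delta>0$, some $g$ differs from each of the resulting classifiers with probability at least $1/2-\delta$.

*Proof.* Constant solutions have no zeros. Otherwise, let $x_1<\dots<x_\ell$ be the support vectors, and let $S$ be the number of sign changes of $\beta_1,\dots,\beta_\ell$. By (2), $f$ has at least $S$ zeros in $(x_1,x_\ell)$.

(a) Descartes' rule [9](Part V, Chapter 1) bounds the number of real zeros of an exponential sum, and the number of positive zeros of an entire power series, by the number of sign changes of the coefficients. So $\phi(t)=\sum_i\beta_ix_i^t$ has at most $S$ real zeros, and one of them is $t=0$. With the Taylor coefficients $a_j\ge0$ of the kernel we have
$$f(x)=b+\sum_{j\ge1}a_j\phi(j)x^j.$$
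The coefficients with $j\ge1$ change sign at most $S-1$ times. Hence $f$ has at most $S$ positive zeros, and all of them lie in $(x_1,x_\ell)$.

(b) Rescale so that $\kappa=1/2$, and flip all labels if necessary so that $b\ge0$. With the standard normal distribution $\gamma$ we can write
$$F(x)=e^{x^2/2}f(x)=b\int e^{xt}\,d\gamma(t)+\sum_i\beta_ie^{-x_i^2/2}e^{xx_i}.$$
Choose an even $N\ge2$ with $(3/2)^N\gamma([4r,5r])>e^{6rR}$.

We build a monic polynomial $\Pi$. Place one root between any two neighboring support vectors with opposite labels. Multiply by $t-r$ if necessary, so that $\beta_i\Pi(x_i)>0$ for all $i$. Then multiply by the least power of $t+r$ which makes the degree $D$ even and at least $N$. Now $D\le S+N$, all roots lie in $[-r,r]$, and $\Pi>0$ outside this interval. For $|x|\le R$ we find
$$\int e^{xt}\Pi(t)\,d\gamma(t)\ge(3r)^De^{-5rR}\gamma([4r,5r])-(2r)^De^{rR}>0.$$
Consequently $\Pi(d/dx)F>0$ on $[-R,R]$. By Rolle's theorem, an operator $d/dx-\rho$ with real $\rho$ lowers the number of zeros in an interval by at most one. So $F$ has at most $S+N$ zeros in $[-R,R]$, and at most $N$ of them lie in $[r,R]$.

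For the last statement, put $N=0$ in case (a), and let $g$ alternate on $2M$ equal subintervals of $[r,R]$. A classifier with at most $N$ zeros is constant on all but at most $N$ of the $M$ consecutive pairs of subintervals. Its error is thus at least $(M-N)/(2M)$. Choose $M$ large. ∎

## 5. Conclusions

The restriction to small inner weights in Hornik's theorem carries over to trained SVM classifiers exactly when the input dimension is at least two. There, the only constraint on a limit of maximum margin hyperplanes is that it meets the image of the closed training region. Hence patterns inserted into one tiny ball can dictate the classifier far away, subject only to the labels which are already present. By the same mechanism, a generic target can be learned everywhere from examples near a single point of its decision boundary.

Several questions remain. Our results are qualitative: the margins in Theorem 2 tend to zero, and Baire's theorem gives no bound on the number or the precision of the patterns. We also do not know whether the two extra patterns in Theorem 2 can be omitted for random inputs, as they can for the soft margin. Finally, the example after Theorem 3 concerns norm limits only. Whether Theorem 4 holds for all universal analytic kernels is open.

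## References

1. P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3 (2002), 463-482.
2. B. Biggio, B. Nelson, and P. Laskov. Poisoning attacks against support vector machines. In: *International Conference on Machine Learning*, 2012.
3. S. R. Curtis and A. V. Oppenheim. Reconstruction of multidimensional signals from zero crossings. *Journal of the Optical Society of America A*, 4 (1987), 221-231.
4. B. Hammer and K. Gersmann. A note on the universal approximation capability of support vector machines. *Neural Processing Letters*, 17 (2003), 43-53.
5. K. Hornik. Some new results on neural network approximation. *Neural Networks*, 6 (1993), 1069-1072.
6. T. Karvonen and C. J. Oates. *Why not to use the Gaussian kernel.* arXiv:2608.26974, 2026.
7. A. Kumar, H. Zhang, A. Singla, and Y. Chen. The teaching dimension of kernel perceptron. In: *Artificial Intelligence and Statistics*, 2021.
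8. J. Liu and X. Zhu. The teaching dimension of linear learners. *Journal of Machine Learning Research*, 17 (2016).
9. G. Pólya and G. Szegő. *Problems and Theorems in Analysis II.* Springer, 1976.
10. I. R. Shafarevich. *Basic Algebraic Geometry 2.* Second edition, Springer, 1994.
11. I. Steinwart. On the influence of the kernel on the consistency of support vector machines. *Journal of Machine Learning Research*, 2 (2001), 67-93.
12. K. Zhu. *Maximal zero sequences for Fock spaces.* arXiv:1110.2247, 2011.
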